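# A Second-Moment Proof of the Regret Bound for Thompson Sampling Under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are assigned over time on a network, each assignment can change the outcomes of neighboring units. Gleich, Laber, and Volfovsky bound the Bayesian regret of Thompson sampling in this setting by $O(D\sqrt{nT}\log(nT))$, for $n$ nodes, $T$ rounds, and $D$ parameters. Their proof passes through self-normalized concentration, confidence ellipsoids, and an auxiliary optimistic algorithm. We give a self-contained proof consisting of one determinant identity, one expansion of a square, and the Cauchy–Schwarz inequality. It gives explicit constants and needs only second moments of the prior and the noise. Like the original argument, it assumes that the agent samples from the true posterior, and we show that the bound can fail otherwise.

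## 1 INTRODUCTION

A vaccine protects the contacts of the person who receives it, and a discount for one seller draws customers from others. An agent who allocates such treatments repeatedly has to learn direct and spillover effects while acting on them. Gleich et al. (2025) observe that standard restrictions on interference make the node-level rewards linear in a parameter of modest dimension. Their main theorem (their Theorem 1) bounds the Bayesian regret of Thompson sampling in the resulting model.

That theorem allows any bounded prior and any sub-Gaussian noise, so the posterior has no closed form. Existing proofs at this level of generality either enclose the parameter in a confidence set or track the random posterior covariance. Most of their length goes into this step.

Bayesian regret is an expectation, however, and it is enough to have *some* estimator with small mean squared error in the appropriate norm. We use ridge regression on the total reward of each round. Its error is controlled by expanding a square, whatever the posterior looks like.

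Our main contribution is the resulting short proof, which invokes no theorem from the bandit literature. We add two complements that the proof does not use. The first removes a factor of $\sqrt{\log T}$. The second shows that Gaussian updates cannot replace the true posterior under the original hypotheses.

## 2 BACKGROUND

**Bayesian Regret in Linear Bandits.** Russo and Van Roy (2014) exploit the fact that the chosen and optimal actions have the same conditional law, and we start from the same fact. Gleich et al. (2025) combine it with the confidence sets of Abbasi-Yadkori et al. (2011). Building on Russo and Van Roy (2016) and Kalkanlı and Özgür (2020), Hamidi and Bayati (2022) avoid confidence sets. They obtain $O(D\sqrt{T\log T})$ for scalar rewards with a bounded prior, finite noise variance, and changing action sets. Theirs is the simplest earlier proof of comparable generality that we know.

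The argument closest to ours in structure is that of Abbasi-Yadkori and Szepesvári (2014). They reduce the regret of posterior sampling in control problems to an expected squared estimation error. They assume a bound on that error and verify it for Dirichlet and Gaussian models.

**Least Squares with Adaptive Designs.** Both of our lemmas are classical, and we prove them in full. Lemma 1 is the elliptical potential lemma (Lai and Wei, 1982; Dani et al., 2008; Abbasi-Yadkori et al., 2011). Lemma 2 takes expectations in a recursion that Lai and Wei (1982) use for almost sure bounds and Dani et al. (2008) use for confidence sets. What we add is the observation that this expectation, applied to the summed rewards, already gives the network regret bound for every prior.

## 3 MODEL SETUP

In round $t$ the agent sees a network $\mathbf A_t$ on $n$ nodes, any node features, and a nonempty set $\mathcal Z_t\subseteq\{0,\dots,L\}^n$ of feasible allocations, which may encode a budget. All of these may depend on the past. The agent selects $\mathbf Z_t\in\mathcal Z_t$ and receives

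$$\mathbf r_t=\mathbf H_t(\mathbf Z_t)\,\theta+\boldsymbol\epsilon_t\in\mathbb R^n. \tag{1}$$

Here $\mathbf H_t(\mathbf Z)=\mathbf H(\mathbf Z;\mathbf A_t)$ is a known $n\times D$ design matrix, and $\theta$ is drawn from a prior. The interference assumptions of Gleich et al. (their Assumptions 1–3) serve to produce (1), and we make no other use of them.

Let $\mathcal F_t$ be the information available just before the agent randomizes in round $t$. It contains all earlier observations, the set $\mathcal Z_t$, and the map $\mathbf H_t$.

### 3.1 Moment Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1.** There are $c_1,c_2>0$ such that $\mathbb E\|\theta\|^2\le c_1^2$ and $\|\mathbf H_t(\mathbf Z)\|\le c_2$ for all $t$ and all $\mathbf Z\in\mathcal Z_t$.

**Assumption 2.** Given $(\theta,\mathcal F_t,\mathbf Z_t)$, the total noise $\sum_{i}\epsilon_{t,i}$ has mean zero and variance at most $n$.

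Both are implied by the original hypotheses. Gleich et al. require $\|\theta\|\le c_1$ surely, the same bound on the design matrices, and independent 1-sub-Gaussian noise terms. A 1-sub-Gaussian variable has mean zero and variance at most one.

### 3.2 Regret

Let $\mathbf Z_t^*$ maximize $\mathbf 1^\top\mathbf H_t(\mathbf Z)\theta$ over $\mathcal Z_t$. Here and below, ties are broken by a fixed ordering. The quantity to be bounded is

$$\mathrm{BayesRegret}(n,T)=\sum_{t=1}^T\mathbb E\left[\mathbf 1^\top\mathbf H_t(\mathbf Z_t^*)\theta-\mathbf 1^\top\mathbf H_t(\mathbf Z_t)\theta\right].$$

## 4 THOMPSON SAMPLING WITHOUT CONFIDENCE SETS

### 4.1 Thompson Sampling Algorithm

**Algorithm 1.** In each round $t$:

1. Using fresh randomness, draw $\theta^{(t)}$ from the conditional law of $\theta$ given $\mathcal F_t$.
2. Play the allocation $\mathbf Z_t\in\mathcal Z_t$ that maximizes $\mathbf 1^\top\mathbf H_t(\mathbf Z)\theta^{(t)}$.
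3. Observe all $n$ rewards.

The pseudocode of Gleich et al. carries out step 1 by the conjugate normal formulas, with inputs $\mu_0,\Sigma_0,\sigma^2$. We call that version the *Gaussian sampler*. It coincides with Algorithm 1 in the *Gaussian model*, where $\theta\sim N(\mu_0,\Sigma_0)$, the noise terms are independent $N(0,\sigma^2)$, and the networks and features carry no additional information about $\theta$.

Their theorem, on the other hand, assumes a bounded parameter. Its proof appeals to Russo and Van Roy (2014), which requires the true posterior. We therefore read it as a statement about Algorithm 1. Theorem 3 below shows that it is false if read as a statement about a misspecified Gaussian sampler.

### 4.2 Regret Analysis

Throughout, let $\ell=D\log_2(1+T/D)$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{BayesRegret}(n,T)\le 2\sqrt{nT\,\ell\,(\ell+c_1^2c_2^2)}\le\sqrt{nT}\,\bigl(2\ell+c_1^2c_2^2\bigr).$$

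*In particular, for $nT\ge2$ the regret is $O(D\sqrt{nT}\log(nT))$, with a constant depending only on $c_1c_2$.*

The idea is to subtract a ridge estimate from $\theta$, which leaves the expected regret unchanged. Cauchy–Schwarz then separates the size of the action from the error of the estimate. One sum, at most $\ell$, controls both factors. The complete proof is Section A of the Supplement.

Theorem 1 covers every prior and noise law admitted by the original hypotheses. It also covers the Gaussian sampler in the Gaussian model with $\sigma\le1$, which those hypotheses exclude because $\theta$ is unbounded. For the prior $N(0,I/\lambda)$ we have $c_1^2=D/\lambda$, and the rate is unchanged for fixed $\lambda$.

Keeping one term that the proof discards gives the rate of Hamidi and Bayati (2022) in the network model.

**Theorem 2.** *Under the same assumptions, $\mathrm{BayesRegret}(n,T)\le\sqrt{2nDT\,(\ell+c_1^2c_2^2)}$.*

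The last result concerns the reading adopted in Section 4.1.

**Theorem 3.** *Run the Gaussian sampler with $\mu_0=0$, $\Sigma_0=I$, and $\sigma^2=1$. For every sufficiently large $T$, its regret is at least $T/8$ on some instance with $n=1$, a fixed unit vector $\theta$, $c_2=1$, and independent 1-sub-Gaussian noise. One may take either*

*(a) $D=O(\log T)$, with features fixed in advance, or*

*(b) $D=21$, with features depending on past observations.*

Theorems 2 and 3 are proved in Section B of the Supplement.

**Comparison to earlier proofs**

- **Confidence Sets.** The original proof builds an exponential supermartingale and imports a mixture and stopping-time argument to obtain confidence ellipsoids. It then proves a potential lemma for updates of rank up to $n$, analyzes an optimistic algorithm, and transfers the bound to Thompson sampling. Our proof keeps only the rank-one potential lemma and the equality of conditional laws. A single display replaces the concentration theory, and there is no failure event to account for.
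- **Posterior Covariances.** Hamidi and Bayati (2022) work with the posterior covariance, which need not decrease. They need a variance reduction lemma, concavity and a variational inequality for the log-determinant, an induction on the horizon, and a trace inequality. Our matrix is explicit and increasing, and the proof of Theorem 1 needs none of these steps.
- **Conjugate Models.** The Gaussian analyses of Kalkanlı and Özgür (2020) and Zhu et al. (2026) use the explicit form of the posterior. They do not cover an arbitrary bounded prior.

## 5 CONCLUSION

The regret bound for Thompson sampling under network interference follows from second moments alone. The network enters the proof only through a normalization by $\sqrt n$. Our analysis sums the rewards although the algorithm sees each of them, so it does not measure the benefit of node-level feedback. Quantifying that benefit is a natural next question.

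# Supplementary Materials

## A Proof of Theorem 1

Sum over the nodes and normalize:

$$x_t=\frac{\mathbf H_t(\mathbf Z_t)^\top\mathbf 1}{\sqrt n},\qquad x_t^*=\frac{\mathbf H_t(\mathbf Z_t^*)^\top\mathbf 1}{\sqrt n},\qquad y_t=\frac{\mathbf 1^\top\mathbf r_t}{\sqrt n}=x_t^\top\theta+\eta_t .$$

Then $\|x_t\|,\|x_t^*\|\le c_2$. Given $(\theta,\mathcal F_t,\mathbf Z_t)$, the noise $\eta_t$ has mean zero and variance at most one. The regret equals $\sqrt n\sum_{t\le T}\rho_t$, where $\rho_t=\mathbb E[(x_t^*-x_t)^\top\theta]$.

Define the ridge estimate and its rescaled error by

$$V_t=c_2^2I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_s,\qquad S_t=V_t(\theta-\hat\theta_t)=c_2^2\theta-\sum_{s<t}\eta_sx_s .$$

Write $|u|_t^2=u^\top V_t^{-1}u$ and $w_t=|x_t|_t^2\in[0,1]$. Both $V_t$ and $\hat\theta_t$ are $\mathcal F_t$-measurable. All expectations below are finite, because $x_t$, $x_t^*$, and $V_t^{-1}$ are bounded while $\theta$ and $\eta_t$ are square integrable.

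**Lemma 1.** $\sum_{t\le T}w_t\le\ell$.

*Proof.* We have $2^w\le1+w$ on $[0,1]$, and $\det V_{t+1}=(1+w_t)\det V_t$. Hence

$$2^{\sum_t w_t}\le\prod_{t\le T}(1+w_t)=\det(V_{T+1}/c_2^2)\le(1+T/D)^D.$$

The last step is the AM–GM inequality for the eigenvalues, whose sum is at most $D+T$. ∎

**Lemma 2.** $\mathbb E|S_t|_t^2\le \ell+c_1^2c_2^2$ *for all $t\le T$.*

*Proof.* Since $V_{t+1}\succeq V_t$,

$$\mathbb E|S_{t+1}|_{t+1}^2\le\mathbb E|S_t-\eta_tx_t|_t^2\le\mathbb E|S_t|_t^2+\mathbb Ew_t .$$

The cross term vanishes because $S_t$, $x_t$, and $V_t$ are determined by $(\theta,\mathcal F_t,\mathbf Z_t)$. Iterate from $\mathbb E|S_1|_1^2=c_2^2\,\mathbb E\|\theta\|^2\le c_1^2c_2^2$ and apply Lemma 1. ∎

*Proof of Theorem 1.* Given $\mathcal F_t$, the vectors $x_t$ and $x_t^*$ are the same function of $\theta^{(t)}$ and of $\theta$, respectively, so they have the same conditional law. Therefore $\mathbb E[(x_t^*-x_t)^\top\hat\theta_t]=0$ and $\mathbb E|x_t^*|_t^2=\mathbb Ew_t$. By Cauchy–Schwarz and Lemma 2,

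$$\rho_t=\mathbb E\left[(x_t^*-x_t)^\top V_t^{-1}S_t\right]\le\mathbb E\left[\bigl(|x_t^*|_t+|x_t|_t\bigr)|S_t|_t\right]\le2\sqrt{(\ell+c_1^2c_2^2)\,\mathbb Ew_t}.$$

By Cauchy–Schwarz and Lemma 1, $\sum_{t\le T}\sqrt{\mathbb Ew_t}\le\sqrt{T\ell}$. Summing over $t$ and multiplying by $\sqrt n$ gives the first bound. The second follows from $2\sqrt{ab}\le a+b$. ∎

## B Additional Proofs

We keep the notation of Section A.

### B.1 Proof of Theorem 2

Put $e_t=\theta-\hat\theta_t$. The Sherman–Morrison formula gives $|S_t|_{t+1}^2=|S_t|_t^2-(x_t^\top e_t)^2/(1+w_t)$. The matrix $V_{t+1}$ is determined by $(\mathcal F_t,\mathbf Z_t)$, so we may expand the square of Lemma 2 in the norm $|\cdot|_{t+1}$ instead:

$$\mathbb E|S_{t+1}|_{t+1}^2\le\mathbb E|S_t|_t^2-\tfrac12\mathbb E(x_t^\top e_t)^2+\mathbb Ew_t .$$

Summing gives $\sum_{t\le T}\mathbb E(x_t^\top e_t)^2\le2(\ell+c_1^2c_2^2)$.

We finish with the decoupling step of Russo and Van Roy (2016) and Kalkanlı and Özgür (2020). Let $m_t$ and $G_t$ be the common mean and covariance of $x_t$ and $x_t^*$ given $\mathcal F_t$. Since $x_t$ and $e_t$ are independent given $\mathcal F_t$,

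$$\rho_t=\mathbb E[(x_t^*-m_t)^\top e_t],\qquad \mathbb E[e_t^\top G_te_t]\le\mathbb E(x_t^\top e_t)^2 .$$

The vector $x_t^*-m_t$ lies almost surely in the range of $G_t$. With $G_t^+$ denoting the pseudoinverse, Cauchy–Schwarz gives

$$\rho_t^2\le\mathbb E\left[(x_t^*-m_t)^\top G_t^+(x_t^*-m_t)\right]\,\mathbb E[e_t^\top G_te_t]\le D\,\mathbb E(x_t^\top e_t)^2,$$

because the first factor equals $\mathbb E\operatorname{rank}G_t$. Hence $\sum_{t\le T}\rho_t\le\sqrt{2DT(\ell+c_1^2c_2^2)}$. ∎

### B.2 Proof of Theorem 3

Part (a) adapts the stacking of biased blocks in Hamidi and Bayati (2020) to a parameter of norm one. Part (b) follows the idea of Lattimore (2023), with the orthogonal choice of covariates used by Chen et al. (2026, Theorem 7).

Take one isolated node whose untreated feature vector is $0$, so that the interference assumptions hold trivially. To *offer* a set of vectors means to make them the feature vectors of the feasible treatment levels. The Gaussian sampler draws from $N(\hat\theta_t,V_t^{-1})$. Let $u_1,\dots,u_D$ be the standard basis.

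It suffices to arrange that, after some $\tau\le T/2$ rounds and with probability at least $1/2$,

$$\theta^\top\hat\theta_{\tau+1}\le-\sqrt{2\log(2T)}. \tag{2}$$

Indeed, offer $\{0,\theta\}$ from then on. The sampling distribution does not change until the agent treats, and $\theta^\top\theta^{(t)}$ is normal with variance at most one. Under (2), each such round ends in treatment with probability at most $1/(2T)$. So with conditional probability at least $1/2$ the agent never treats again and loses $T-\tau\ge T/2$. The expected regret is then at least $T/8$.

**(a)** Let $\theta=D^{-1/2}(1,\dots,1)$, and let the noise be uniform on $\{\pm1\}$. Offer $\{0,u_j\}$ in rounds $2j-1$ and $2j$, and set $\tau=2D$. The coordinates of $\hat\theta_{\tau+1}$ are independent and bounded by $2$ in absolute value. Each has mean $g(D^{-1/2})$, where $g(s)$ is the mean when the true coordinate is $s$. The function $g$ is continuous and does not depend on $D$.

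Suppose $s=0$. If the agent does not treat in the first of the two rounds, the final estimate has mean zero. With probability $1/2$ it does treat and sees $y=\pm1$. It then treats again with probability $\Phi(y/\sqrt2)$, where $\Phi$ is the standard normal distribution function. Doing so changes the conditional mean of the estimate from $y/2$ to $y/3$. Thus

$$g(0)=-\tfrac1{24}\left[\Phi(1/\sqrt2)-\Phi(-1/\sqrt2)\right]=:-3b<0 .$$

For large $D$, the variable $\theta^\top\hat\theta_{\tau+1}$ has mean at most $-2b\sqrt D$ and variance at most $4$. By Chebyshev's inequality it is at most $-b\sqrt D$ with probability at least $1/2$. Taking $D=\lceil2b^{-2}\log(2T)\rceil$ gives (2).

**(b)** Let $D=21$, $\theta=u_1$, and $N=\lfloor T/4\rfloor-1$. When offered $\{0,x,-x\}$ with $x\ne0$, the sampler almost surely plays $\pm x$.

In rounds $t\le N$, let the noise be uniform on $\{\pm1\}$, and let $x$ minimize $x^\top V_tx$ among unit vectors orthogonal to $u_1$ and $\hat\theta_t$. These vectors span at least $19$ dimensions, and $\operatorname{tr}(V_t-I)\le t$. Hence $x^\top V_tx\le1+t/19$, and so $w_t\ge19/(19+t)$. Since $y_t=\pm1$ and $x_t^\top\hat\theta_t=0$, Sherman–Morrison gives

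$$\hat\theta_{t+1}^\top V_{t+1}\hat\theta_{t+1}-\hat\theta_t^\top V_t\hat\theta_t=\frac{w_t}{1+w_t}\ge\frac{19}{38+t}.$$

Write $V=V_{N+1}$, $\hat\theta=\hat\theta_{N+1}$, and $z=(\hat\theta^\top V\hat\theta)^{1/2}$. Then $z^2\ge19\log T-O(1)$, while $Vu_1=u_1$ and $u_1^\top\hat\theta=0$. As $\|V\|\le N+1$, the vector $v=u_1+V\hat\theta/z$ satisfies

$$\|v\|^2\le N+2,\qquad v^\top V^{-1}v=2,\qquad v^\top\theta=1,\qquad v^\top\hat\theta=z .$$

In the next $N+2$ rounds, use zero noise and $x=v/\sqrt{N+2}$. These rounds add $vv^\top$ to $V$ and $v$ to $V\hat\theta$. With $\tau=2N+2$, we get

$$\hat\theta_{\tau+1}=\hat\theta+\frac{1-z}{3}V^{-1}v,\qquad\text{so}\qquad\theta^\top\hat\theta_{\tau+1}=\frac{1-z}{3}.$$

Since $19/9>2$, inequality (2) holds almost surely for large $T$. ∎
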